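\documentclass[reqno,10pt]{amsart}
\numberwithin{equation}{section}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{op}{Open problem}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{rem}[lem]{Remark}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}

\title[The viscosity Tseng algorithm with errors]{Necessary and sufficient conditions for strong convergence of the viscosity Tseng algorithm with errors in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which coefficients and which individual error sequences make the viscosity Tseng algorithm of Ghadampour, O'Regan, Soori and Agarwal (2021) converge strongly. For a class of variational inequalities containing all solvable monotone Lipschitz ones, our conditions are sufficient in every Hilbert space and necessary in every infinite dimensional one. The operator and the step size stay fixed along the iteration. The conditions take cancellation between errors into account, and they admit errors that are neither square summable nor dominated by the viscosity coefficients. For errors that follow the orbit of a unitary operator, we obtain an explicit criterion that is exact already for monotone operators. We also answer the open problem of that paper: the variational inequality is solvable if and only if the iterates are bounded.
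\end{abstract}

\maketitle

\section{Introduction}

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Given $A:H\to H$, the variational inequality problem asks for $x\in C$ with
\begin{equation}\label{vi}
\ip{Ax}{y-x}\geq 0\qquad\forall y\in C.
\end{equation}
We write $VI(C,A)$ for the set of these points.

For a monotone $L$-Lipschitz operator and $0<\lambda<1/L$, the classical method for \eqref{vi} is the extragradient method of Korpelevich \cite{ko}:
\begin{equation}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
x_{n+1}=P_C(x_n-\lambda Ay_n).
\end{cases}
\end{equation}
Tseng \cite{ts} replaced the second projection by the explicit step $y_n-\lambda(Ay_n-Ax_n)$. To get convergence in norm, Thong and Hieu \cite{th} combined this step with the viscosity technique of Halpern \cite{ha} and Moudafi \cite{mo}. Pseudomonotone operators are treated in \cite{bcv,dmsv}. Ghadampour, O'Regan, Soori and Agarwal \cite{gosa} then added a second sequence of coefficients and computational errors $e_n\in H$:
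\begin{equation}\label{alg}
\begin{cases}
y_n=P_C(x_n-\lambda Ax_n),\\
z_n=y_n-\lambda(Ay_n-Ax_n),\\
x_{n+1}=\alpha_nf(x_n)+\beta_nz_n+e_n.
\end{cases}
\end{equation}
Here $f$ is a contraction, $\alpha_n,\beta_n\geq0$ and $\gamma_n:=1-\alpha_n-\beta_n\geq0$. Their Theorem 3.1, whose proof is for monotone $A$, gives strong convergence when $VI(C,A)\ne\emptyset$, $\alpha_n\to0$, $\sum\alpha_n\beta_n=\infty$ and
\begin{equation}\label{old}
\sum\gamma_n<\infty,\qquad \gamma_n=o(\alpha_n),\qquad \sum\|e_n\|<\infty,\qquad \|e_n\|=o(\alpha_n).
\end{equation}
It also states that \eqref{vi} is solvable exactly when $\{x_n\}$ is bounded and $\liminf\|x_n-y_n\|=0$. They asked whether the last requirement can be dropped.

For Halpern type proximal methods, either of the two conditions on $e_n$ in \eqref{old} is known to be enough by itself; see Xu \cite{xu} and Boikanyo and Moro\c sanu \cite{bm}. Recently, Yang et al.\ \cite{yl} allowed certain nonsummable tolerances in a preconditioned Halpern method. Le, Mordukhovich and Th\'era \cite{lmt} obtained approximate solutions from a regularized Tseng method with bounded errors. All these conditions concern only the norms $\|e_n\|$. A condition on the vectors $e_n$ themselves is used in stochastic approximation. It is due to Kushner and Clark \cite{kc}, and Wang, Chong and Kulkarni \cite{wck} showed that it is necessary and sufficient there under suitable assumptions. That result is the model for ours. In stochastic approximation, however, the operator is multiplied by a vanishing gain, whereas in \eqref{alg} it acts with the full step $\lambda$. The Kushner--Clark condition is then no longer sufficient (Example \ref{ex2}).

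In this paper we replace the hypotheses of \cite{gosa} by three weaker conditions and show that, in infinite dimensions, they are also necessary (Theorem \ref{main}). The condition on the errors is that they average out against every weakly convergent sequence whose squared increments have bounded sums on the time scale set by $\{\alpha_n\}$. For the necessity we construct a single Lipschitz operator, independent of $n$, which resonates with any given error sequence that violates this condition. The same theorem answers the question of \cite{gosa} affirmatively. The converse refers to a class of operators larger than the monotone one. For errors $e_n=\eps_nU^nv$ with $U$ unitary, Theorem \ref{stat} gives an explicit criterion that is necessary for monotone operators too. In the last section we compute the critical decay exponents for constant, alternating and orthogonal error directions.

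\section{Preliminaries}

We fix $\lambda,L>0$ with $\lambda L<1$, and we put $\delta_n=1-\beta_n=\alpha_n+\gamma_n$. For any sequence we write $\Delta u_n=u_{n+1}-u_n$. Recall that $A$ is
\begin{enumerate}
\item[(i)] \emph{monotone} on $C$ if $\ip{Ax-Ay}{x-y}\ge0$ for all $x,y\in C$;
\item[(ii)] \emph{pseudomonotone} on $C$ if $\ip{Ax}{y-x}\geq0$ implies $\ip{Ay}{y-x}\geq0$ for all $x,y\in C$.
\end{enumerate}

A \emph{problem} is a triple $(C,A,f)$ in which $A:H\to H$ is $L$-Lipschitz, $f:H\to H$ is a contraction with a constant $\rho\in[0,1)$, and $S:=VI(C,A)\neq\emptyset$. Let $\cM$ be the class of problems with $A$ monotone on $H$. Let $\cA$ be the class of problems such that
\begin{enumerate}
\item[(A1)] $\ip{Ay}{y-p}\geq0$ for all $y\in C$ and $p\in S$;
\item[(A2)] if $u_j\rightharpoonup u$ and $u_j-P_C(u_j-\lambda Au_j)\to0$, then $u\in S$.
\end{enumerate}
Condition (A1) is the one used by Solodov and Svaiter \cite{ss}. Condition (A2) is the usual demiclosedness property, and it always holds in finite dimensions.

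\begin{lem}\label{class}
Let $A$ be $L$-Lipschitz. Suppose that on $C$ it is either monotone, or pseudomonotone and sequentially weakly continuous. Then {\rm(A1)} and {\rm(A2)} hold, and $S\ne\emptyset$ if $C$ is bounded. In particular $\cM\subseteq\cA$.
\end{lem}

\begin{proof}
These facts are known. The existence statement is in \cite{cy}, and (A1) follows from the definitions. For (A2), put $v_j=P_C(u_j-\lambda Au_j)$. Then $v_j\rightharpoonup u\in C$, and the projection inequality gives
\begin{equation}\label{liminf}
\liminf_j\ip{Av_j}{w-v_j}\geq0\qquad\forall w\in C.
\end{equation}
If $u\notin S$, choose $w\in C$ with $\ip{Au}{w-u}<0$. Choose $t\in(0,1)$ so small that $w_t=u+t(w-u)$ satisfies $\ip{Aw_t}{w_t-u}<0$. In the monotone case $\ip{Av_j}{w_t-v_j}\le\ip{Aw_t}{w_t-v_j}$, which contradicts \eqref{liminf}. In the other case $\ip{Av_j}{w_t-v_j}<0$ for large $j$. Hence $\limsup_j\ip{Av_j}{w-v_j}\leq(1-t)\ip{Au}{w-u}<0$, again a contradiction.
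\end{proof}

\begin{lem}[cf.\ \cite{ts}]\label{tseng}
Assume {\rm(A1)}, and put $\nu=(1-\lambda L)/(1+\lambda L)$. Then $S$ is closed and convex, and in \eqref{alg} we have $(1-\lambda L)\|x_n-y_n\|\leq\|x_n-z_n\|$ and
\[
\|z_n-p\|^2\leq\|x_n-p\|^2-\nu\|x_n-z_n\|^2\qquad\forall p\in S.
\]
\end{lem}

\begin{proof}
By (A1) and the continuity of $A$, we have $S=\{p\in C:\ip{Ay}{y-p}\ge0\ \forall y\in C\}$, which is closed and convex. Since $x_n-z_n=(x_n-\lambda Ax_n-y_n)+\lambda Ay_n$, we have $\ip{x_n-z_n}{y_n-p}\geq0$. Therefore
\[
\|x_n-p\|^2-\|z_n-p\|^2\geq\|x_n-y_n\|^2-\|z_n-y_n\|^2.
\]
Both inequalities now follow from $\|z_n-y_n\|\leq\lambda L\|x_n-y_n\|$.
\end{proof}

Thus every problem in $\cA$ has a unique point $q=P_Sf(q)$. We call the data $(\alpha_n,\beta_n,e_n)_{n\geq1}$ \emph{reliable} for a class of problems if the sequence \eqref{alg} converges strongly to $q$ for every problem in the class, every starting index $N$ and every $x_N\in H$.

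Suppose that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $n_1=1$, and let $n_{k+1}$ be the least integer for which the \emph{block} $I_k=\{n_k,\dots,n_{k+1}-1\}$ satisfies $\sum_{n\in I_k}\alpha_n\geq1$. For a sequence of numbers or vectors, put
\[
[u_n]_k=\max\Big\{\Big\|\sum_{n\in J}u_n\Big\|: J\subseteq I_k\text{ is an interval of integers}\Big\}.
\]
For nonnegative numbers this is the sum over $I_k$; in particular $1\le[\alpha_n]_k\leq2$. We use three terms.
\begin{itemize}
\item A sequence $\{u_n\}$ is \emph{negligible} if $[u_n]_k\to0$. This is the Kushner--Clark condition.
\item A \emph{test sequence} is a weakly convergent sequence $\{\varphi_n\}\subseteq H$ such that $\sup_k[\|\Delta\varphi_n\|^2]_k<\infty$.
\item A real sequence is \emph{regulated} if for each $\eta>0$ there is an integer $P$ such that every block splits into at most $P$ intervals, on each of which the sequence has oscillation at most $\eta$.
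\end{itemize}
None of these notions depends on finitely many terms. Negligible sequences tend to $0$. If $u_n\to0$, then $\Delta u_n$ is negligible, and so is $\mu_nu_n$ whenever $[|\mu_n|]_k$ is bounded. By Abel summation,
\begin{equation}\label{abel}
[w_nu_n]_k\leq[u_n]_k\quad\text{if $w_n\in[0,1]$ is monotone on $I_k$.}
\end{equation}

The next lemma is a Kushner--Clark form of the lemma of Xu \cite{xu}; compare \cite{wck}.

\begin{lem}\label{rec}
Let $c>0$, $c\alpha_n\leq\mu_n\leq1$ and $s_{n+1}=(1-\mu_n)s_n+r_n$ for $n\geq N$. If $n_k\geq N$, then
\begin{equation}\label{recest}
\max_{n\in I_k}|s_n|\leq|s_{n_k}|+[r_n]_k,\qquad |s_{n_{k+1}}|\leq \exp(-c)|s_{n_k}|+[r_n]_k .
\end{equation}
Hence $\{s_n\}$ is bounded if $[r_n]_k$ is bounded, and $s_n\to0$ if $r_n$ is negligible. Conversely, if $s_n\to0$ and $[\mu_n]_k$ is bounded, then $r_n$ is negligible.
\end{lem}

\begin{proof}
For $n_k\le n\leq n_{k+1}$ we have
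\[
s_n=s_{n_k}\prod_{n_k\leq i<n}(1-\mu_i)+\sum_{n_k\leq j<n}r_j\prod_{j<i<n}(1-\mu_i).
\]
The weights of the $r_j$ lie in $[0,1]$ and are nondecreasing in $j$, so Abel summation gives \eqref{recest}. For the converse, write $r_n=\Delta s_n+\mu_ns_n$.
\end{proof}

\begin{lem}\label{test}
Suppose that $\ip{e_n}{\varphi_n}$ is negligible for every test sequence $\{\varphi_n\}$. Then the following hold.
\begin{enumerate}
\item[(i)] The sequence $\{e_n\}$ is negligible.
\item[(ii)] There is $M$ such that, for every interval $J$ contained in a block and all vectors $\varphi_n$,
\[
\Big|\sum_{n\in J}\ip{e_n}{\varphi_n}\Big|\leq M\Big(\max_{n\in J}\|\varphi_n\|+\Big(\sum_{n,n+1\in J}\|\Delta\varphi_n\|^2\Big)^{1/2}\Big).
\]
\item[(iii)] If $\{u_n\}$ and $[\|\Delta u_n\|^2]_k$ are bounded and $\ip{u_n}{w}$ is regulated for every $w\in H$, then $\ip{e_n}{u_n}$ is negligible.
\end{enumerate}
\end{lem}

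\begin{proof}
(i) Otherwise there are $c>0$ and, along a subsequence of $k$, intervals $J_k\subseteq I_k$ and unit vectors $w_k\rightharpoonup w$ with $\sum_{n\in J_k}\ip{e_n}{w_k}\geq c$. Put $\varphi_n=w_k$ on these blocks and $\varphi_n=w$ elsewhere. This test sequence contradicts the hypothesis.

(ii) The inequality holds with some constant on any finite set of blocks. If (ii) fails, there are therefore intervals in infinitely many different blocks, and vectors on them, for which the left side equals $1$ while the factor of $M$ tends to $0$. Extending these vectors by zero gives a test sequence that contradicts the hypothesis.

(iii) Let $\|u_n\|\leq R$, and let $\{w_i\}$ be dense in the closed span of $\{u_n\}$. By taking common refinements we find integers $P_j$ such that every block splits into at most $P_j$ intervals on which $\ip{u_n}{w_1},\dots,\ip{u_n}{w_j}$ all have oscillation at most $1/j$. By (i) we can let $j(k)\to\infty$ so slowly that $P_{j(k)}^2[e_n]_k\to0$. Use the splitting of order $j(k)$ on $I_k$, and write $P=P_{j(k)}$. On each interval $\{m,\dots,l\}$ of the splitting, put
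\[
\vartheta_n=\min\{1,(l-n)/P\},\qquad\varphi_n=\vartheta_n(u_n-u_m).
\]
Then $\varphi_m=\varphi_l=0$ and $\sum_{m\le n<l}|\Delta\vartheta_n|^2\leq1/P$. Consequently
\[
[\|\Delta\varphi_n\|^2]_k\leq2[\|\Delta u_n\|^2]_k+8R^2.
\]
Also $\|\varphi_n\|\leq2R$ and $\ip{\varphi_n}{w_i}\to0$ for each $i$, so $\varphi_n\rightharpoonup0$. Thus $\{\varphi_n\}$ is a test sequence. Now $u_n=\varphi_n+u_m+(1-\vartheta_n)(u_n-u_m)$, and the last term is nonzero for at most $P$ indices in each interval. Hence
\[
[\ip{e_n}{u_n}]_k\leq[\ip{e_n}{\varphi_n}]_k+(RP+2RP^2)[e_n]_k\to0.\qedhere
\]
\end{proof}

The next lemma produces an operator with prescribed Tseng steps. It uses Kirszbraun's theorem \cite{ki,va}: a Lipschitz map from a subset of $H$ into $H$ extends to $H$ with the same constant.

\begin{lem}\label{real}
Let $\kappa=\lambda L/60$. Suppose that $x_n\rightharpoonup0$ and that, for all $m,n$,
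\begin{equation}\label{data}
\|g_n-g_m\|\leq\kappa\|x_n-x_m\|,\qquad\|g_n\|\leq\kappa\|x_n\|,\qquad\ip{g_n}{x_n}>18\|g_n\|^2 .
\end{equation}
Then there is an $L$-Lipschitz operator $A$ such that, for $C=H$, we have $S=\{0\}$, conditions {\rm(A1)} and {\rm(A2)} hold, and the first two lines of \eqref{alg} give $z_n=x_n-g_n$ for all $n$.
\end{lem}

\begin{proof}
Put $\eta_n=\ip{g_n}{x_n}-18\|g_n\|^2>0$. Let $\{w_j\}_{j\ge1}$ be dense in the closed span $H_0$ of $\{x_n\}$, and define
\[
F(x)=\frac\kappa2\operatorname{dist}(x,H_0)^2+\sum_{j\ge1} c_j\big(|\ip{x}{w_j}|-1\big)_+^2 .
\]
Here $c_j>0$ is so small that $c_j\|w_j\|^2\leq2^{-j-1}\kappa$ and that the $j$th term at $x_n$ is at most $2^{-j}\eta_n$ for all $n$. This is possible because that term vanishes at $x_n$ for all large $n$. The function $F$ is convex and vanishes only at $0$. It satisfies $F(x_n)\leq\eta_n$ and
\begin{equation}\label{Flip}
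|F(x)-F(x')|\leq\kappa(\|x\|+\|x'\|)\|x-x'\| .
\end{equation}

Let $G_0:H\to H$ be $\kappa$-Lipschitz with $G_0(0)=0$ and $G_0x_n=g_n$. Put $G_1(0)=0$ and
\[
Q(x)=\big(F(x)+18\|G_0x\|^2-\ip{G_0x}{x}\big)_+,\qquad G_1x=G_0x+Q(x)\frac{x}{\|x\|^2}.
\]
Then $Q(x_n)=0$, so $G_1x_n=g_n$. Since $18\kappa\le1$, the function $Q$ satisfies \eqref{Flip} with $3\kappa$ in place of $\kappa$, and $Q(x)\le3\kappa\|x\|^2$. For $0<\|x'\|\leq\|x\|$ this gives
\[
\Big\|\frac{Q(x)x}{\|x\|^2}-\frac{Q(x')x'}{\|x'\|^2}\Big\|\leq\frac{|Q(x)-Q(x')|}{\|x\|}+Q(x')\frac{\|x-x'\|}{\|x\|\|x'\|}\leq9\kappa\|x-x'\|.
\]
So $G_1$ is $10\kappa$-Lipschitz. Moreover $\|G_1x\|\leq3\|G_0x\|+F(x)/\|x\|$, whence $\|G_1x\|^2\leq12\|G_0x\|^2+4\kappa F(x)$. As $\ip{G_1x}{x}\geq F(x)+18\|G_0x\|^2$, we get
\begin{equation}\label{G1}
\ip{G_1x}{x}-\tfrac32\|G_1x\|^2\geq\tfrac12F(x).
\end{equation}

Consider the set of $20\kappa$-Lipschitz maps $G:H\to H$ with $G(0)=0$. It is complete for the metric $d(G,G')=\sup_{x\ne0}\|Gx-G'x\|/\|x\|$. Since $20\kappa\leq1/3$, each $I-G$ is a bijection with a $\frac32$-Lipschitz inverse, and
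\[
\|(I-G)^{-1}y-(I-G')^{-1}y\|\leq\tfrac94d(G,G')\|y\|.
\]
Thus $G\mapsto G_1\circ(I-G)^{-1}$ maps this set into itself and is a contraction. Let $G$ be its fixed point, so that $G(x-Gx)=G_1x$ for all $x$. Put $A=G/\lambda$. Then $A$ is $L$-Lipschitz and $z_n=x_n-G(x_n-Gx_n)=x_n-g_n$.

Given $y\in H$, let $x=(I-G)^{-1}y$. Then $Gy=G_1x$ and $\|x-y\|=\|Gx\|\leq\frac32\|Gy\|$. By \eqref{G1},
\[
\ip{Gy}{y}\geq\tfrac12F(x)\ge0 .
\]
Suppose that $u_j\rightharpoonup u$ and $Gu_j\to0$. Then $(I-G)^{-1}u_j\rightharpoonup u$, and $F$ tends to $0$ along this sequence. Since $F$ is weakly lower semicontinuous, $u=0$. This proves that $S=\{0\}$ and that (A1) and (A2) hold.
\end{proof}

The last lemma collects what can be deduced from monotone problems alone. Its second part uses the fact that oscillation across a set of equilibria can cause a second order drift along it. For random noise this effect is known from the work of Katzenberger \cite{ka}.

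\begin{lem}\label{mono}
Let the data be reliable for $\cM$.
\begin{enumerate}
\item[(i)] We have $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and $\gamma_n$ and $e_n$ are negligible.
\item[(ii)] Let $b$ be a unit vector, $P$ the orthogonal projection onto $b^\perp$, $U$ a unitary operator on $b^\perp$, and $D=I-U$. There are $\xi_n,\zeta_n\in b^\perp$ such that $\xi_n\to0$, the sequence $\|D\xi_n\|^2+\|\zeta_n\|^2$ is negligible, and
\begin{equation}\label{repr}
Pe_n=\xi_{n+1}-\beta_nU\xi_n+D\zeta_n .
\end{equation}
\item[(iii)] If $\dim H\geq2$, then $\|e_n\|^2$ is negligible.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Take $A=0$ and $f\equiv u$. For $C=\{0\}$ we get $\alpha_nu+e_n\to0$ for all $u$, so $\alpha_n\to0$. For $C=H$ we have $q=u$. Start at $x_N=0$, once with $u\neq0$ and once with $u=0$. The two sequences differ by $t_nu$, where
\[
t_N=0,\qquad t_{n+1}=\alpha_n+\beta_nt_n,\qquad t_n\to1.
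\]
Hence $\sum_{n\geq N}\alpha_n\geq1$ for every $N$, so $\sum\alpha_n=\infty$. The sequence $\gamma_nt_n=\alpha_n(1-t_n)-\Delta t_n$ is negligible, and hence so is the nonnegative sequence $\gamma_n$. Finally, for $u=0$ we have $x_n\to0$, so $e_n=\Delta x_n+\delta_nx_n$ is negligible.

(ii) Fix an integer $m\geq2/(\lambda L)$. Put $\kappa=\lambda L/8$, $K=(U^{-m}-U^m)/(2m)$ and $B=DP+\ip{\cdot}{b}b$. Let $\Pi$ be the projection onto the closed unit ball, and define
\[
\lambda Ax=KPx+\kappa B^*\big(\Pi(Bx)-b\big).
\]
The operator $K$ is skew, $\|K\|\le1/m$ and $\|B\|\leq2$. So $A$ is monotone and $L$-Lipschitz, and $A(2b)=0$. Take $C=H$ and $f\equiv2b$, and start at $n=1$. Then $x_n\to2b$ and $y_n\to2b$. Put $g_n=x_n-z_n=\lambda Ay_n$. By (i), the sequence
\[
\beta_ng_n=-\Delta x_n+\alpha_n(2b-x_n)-\gamma_nx_n+e_n
\]
is negligible. For large $n$ we have $1\leq\|By_n\|\leq3$, so
\[
-\ip{g_n}{b}=\kappa\big(1-\ip{\Pi(By_n)}{b}\big)=\frac\kappa2\|\Pi(By_n)-b\|^2\geq\frac\kappa{18}\|DPy_n\|^2 .
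\]
Since $\beta_n\to1$, it follows that $\|DPy_n\|^2$ is negligible.

Put $\xi_n=Px_n\to0$ and $\theta(x)=1/\max\{1,\|Bx\|\}$. Then
\[
Py_n=(I-K-\kappa\theta(x_n)D^*D)\xi_n,\qquad Pg_n=(K+\kappa\theta(y_n)D^*D)Py_n .
\]
The operators in parentheses commute with $D$. The first identity therefore gives $\|DPy_n\|\geq(1-\lambda L)\|D\xi_n\|$, so $\|D\xi_n\|^2$ is negligible. Together, the identities show that $\xi_n-Pg_n-U\xi_n=p_n(U)\xi_n$, where the $p_n$ are Laurent polynomials with uniformly bounded degrees and coefficients. Since
\[
\frac{z^{-m}-z^m}{2m}=1-z+O((1-z)^2),
\]
each $p_n$ vanishes to order at least two at $z=1$. Thus $p_n(U)=DR_nD$ with $\sup_n\|R_n\|<\infty$. As $\xi_{n+1}=\beta_n(\xi_n-Pg_n)+Pe_n$, we obtain \eqref{repr} with $\zeta_n=-\beta_nR_nD\xi_n$.

(iii) Part (ii) with $U=-I$ shows that $\|Pe_n\|^2$ is negligible. Apply this to two orthogonal vectors $b$ and add the results.
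\end{proof}

\section{Main results}

\begin{thm}\label{main}
Let $\lambda L<1$, let $\alpha_n,\beta_n\geq0$ with $\alpha_n+\beta_n\leq1$, and let $\{e_n\}\subseteq H$. Consider the following conditions:
\begin{enumerate}
\item[(a)] $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
\item[(b)] $1-\alpha_n-\beta_n$ is negligible;
\item[(c)] $\ip{e_n}{\varphi_n}$ is negligible for every test sequence $\{\varphi_n\}$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(i)] Under {\rm(a)--(c)} the data are reliable for $\cA$. That is, for every problem in $\cA$, every sequence generated by \eqref{alg} converges strongly to $q=P_{VI(C,A)}f(q)$.
\item[(ii)] Conversely, if $H$ is infinite dimensional and the data are reliable for $\cA$, then {\rm(a)--(c)} hold.
\item[(iii)] Assume {\rm(a)--(c)}. Let $f$ be a contraction and let $A$ be as in Lemma \ref{class}. Then $VI(C,A)\neq\emptyset$ if and only if the sequence $\{x_n\}$ generated by \eqref{alg} is bounded.
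\end{enumerate}
\end{thm}

\begin{proof}
(i) We only consider large $n$ and $k$. The letter $M$ denotes constants independent of both. By (a) and (b), $\delta_n\to0$ and $1\leq[\delta_n]_k\leq M$. Put $V_n=\|x_n-q\|^2$ and $g_n=x_n-z_n$. We use the identities
\begin{align}
\|x_{n+1}-p\|^2&=\|\alpha_nf(x_n)+\beta_nz_n-p\|^2+2\ip{e_n}{x_{n+1}-p}-\|e_n\|^2,\label{id1}\\
\Delta x_n&=e_n-\beta_ng_n+\alpha_nf(x_n)-\delta_nx_n.\label{id2}
\end{align}

\textbf{Step 1.} \emph{The sequences $\{x_n\}$ and $[\|\Delta x_n\|^2]_k$ are bounded.}
We have $\|f(x_n)-q\|^2\leq\rho V_n+\|f(q)-q\|^2/(1-\rho)$. By \eqref{id1}, the convexity of $\|\cdot\|^2$ and Lemma \ref{tseng},
\[
V_{n+1}\leq(1-(1-\rho)\delta_n)V_n-\nu\beta_n\|g_n\|^2-\|e_n\|^2+M\delta_n+2\ip{e_n}{x_{n+1}-q}.
\]
By \eqref{id2}, $\|\Delta x_n\|^2\leq3\|e_n\|^2+3\beta_n\|g_n\|^2+M\delta_n^2(1+V_n)$. With $c=\min\{\nu/3,(1-\rho)/2\}$ we obtain, for large $n$,
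\[
\Delta V_n+c\|\Delta x_n\|^2+c\delta_nV_n\leq M\delta_n+2\ip{e_n}{x_{n+1}-q}.
\]
Let $W_k=\max\{V_n:n_k\leq n\leq n_{k+1}\}$ and $n_k\leq m<l\leq n_{k+1}$. Sum over $m\leq n<l$, apply Lemma \ref{test}(ii) to $\varphi_n=x_{n+1}-q$, and absorb the increments into the left side by Young's inequality. This gives
\begin{equation}\label{block}
V_l-V_m+\frac c2\sum_{m\leq n<l}\|\Delta x_n\|^2+c\sum_{m\leq n<l}\delta_nV_n\leq M\big(1+\sqrt{W_k}\big).
\end{equation}
Taking $m=n_k$ yields $\sqrt{W_k}\leq\sqrt{V_{n_k}}+M$. Taking $l=n_{k+1}$ yields
\[
\sum_{n\in I_k}\delta_nV_n\geq\min_{m\in I_k}V_m\geq V_{n_{k+1}}-M\big(1+\sqrt{W_k}\big).
\]
Inserting both estimates into \eqref{block} for the whole block, we get
\[
(1+c)V_{n_{k+1}}\leq V_{n_k}+M\big(1+\sqrt{V_{n_k}}\big)\leq(1+c/2)V_{n_k}+M .
\]
Hence $V_{n_k}$ and $W_k$ are bounded, and \eqref{block} bounds $[\|\Delta x_n\|^2]_k$.

\textbf{Step 2.} \emph{Bounds for $g_n$.}
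For $p\in S$, put $E_n(p)=\|x_n-p\|^2-\|z_n-p\|^2\geq\nu\|g_n\|^2$. By Step 1 and \eqref{id1},
\[
E_n(p)\leq\|x_n-p\|^2-\|x_{n+1}-p\|^2+M\delta_n+2\ip{e_n}{x_{n+1}-p},
\]
where $M$ may depend on $p$. So $[E_n(p)]_k$ is bounded, by Lemma \ref{test}(ii). Since $E_n(q)-E_n(p)=2\ip{g_n}{p-q}$, we conclude that
\begin{equation}\label{gb}
\sup_k[\|g_n\|^2]_k<\infty,\qquad\sup_k[|\ip{g_n}{p-q}|]_k<\infty\quad\forall p\in S .
\end{equation}

Now let $w$ satisfy $\ip{w}{p-q}\leq0$ for all $p\in S$, and let $\eta>0$. We claim that
\begin{equation}\label{count}
\sup_k\#\{n\in I_k:\ip{w}{x_n-q}>\eta\}<\infty .
\end{equation}
Suppose that $g_n\to0$ along a subsequence of the indices counted here. By Lemma \ref{tseng} and (A2), that subsequence of $\{x_n\}$ has a weak cluster point $p\in S$ with $\ip{w}{p-q}\geq\eta$, which is impossible. So $\|g_n\|$ is bounded away from $0$ on all but finitely many of these indices, and \eqref{count} follows from \eqref{gb}.

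\textbf{Step 3.} \emph{The sequence $\ip{e_n}{x_{n+1}-q}$ is negligible.}
Since $\{x_n\}$ is bounded, the vectors $w$ for which $\ip{x_n}{w}$ is regulated form a closed subspace $Y$. If $w\perp S-q$, apply \eqref{count} to $\pm w$ and make each exceptional index an interval by itself. This shows that $w\in Y$.

Let $w\in S-q$. By \eqref{id2} and \eqref{gb}, $\ip{\Delta x_n}{w}=\ip{e_n}{w}+r_n$ with $[|r_n|]_k\leq M$. Split $I_k$ according to the integer part of $\eta^{-1}\sum_{n_k\leq j<n}|r_j|$. This gives at most $1+M/\eta$ intervals, on each of which $\ip{x_n}{w}$ has oscillation at most $\eta+\|w\|[e_n]_k$. By Lemma \ref{test}(i), $w\in Y$.

Therefore $Y=H$. A shift of the index changes each block by one term at either end. So Lemma \ref{test}(iii) applies to $u_n=x_{n+1}-q$.

\textbf{Step 4.} \emph{Convergence.}
Put $w=f(q)-q$. Since $q=P_Sf(q)$, \eqref{count} holds for this $w$. We have
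\[
\ip{f(x_n)-q}{z_n-q}\leq\rho V_n+\ip{w}{x_n-q}+\|w\|\|g_n\|.
\]
Expanding $\|\beta_n(z_n-q)+\alpha_n(f(x_n)-q)-\gamma_nq\|^2$ in \eqref{id1}, and using $\beta_n\le1-\alpha_n$, we obtain $V_{n+1}\leq(1-(1-\rho)\alpha_n)V_n+r_n$, where now
\[
r_n=2\alpha_n\ip{w}{x_n-q}_++M(\alpha_n\|g_n\|+\alpha_n^2+\gamma_n)+2\ip{e_n}{x_{n+1}-q}.
\]
By \eqref{count} and $\alpha_n\to0$, we have $\limsup_k[\alpha_n\ip{w}{x_n-q}_+]_k\leq2\eta$ for every $\eta>0$. The middle term is negligible by (a), (b), \eqref{gb} and the Cauchy--Schwarz inequality. The last term is negligible by Step 3. Since $V_n\geq0$ is bounded above by the solution of the corresponding equality, Lemma \ref{rec} gives $V_n\to0$.

\medskip
(ii) Since $\cM\subseteq\cA$, Lemma \ref{mono} gives (a) and (b), and it shows that $e_n$ and $\|e_n\|^2$ are negligible. Suppose that (c) fails for a test sequence $\{\varphi_n\}$. We construct a sequence $x_n\rightharpoonup0$ that does not converge in norm, and we show by Lemma \ref{real} that it is a trajectory of \eqref{alg}. One component of $x_n$ follows $\varphi_n$ and is fed by the errors. Another moves along a curve that never returns, which lets a fixed operator recognize the index $n$ from the point $x_n$.

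Fix a unit vector $u\in H$, and a smooth function $\chi$ on $\mathbb R$ that is supported in $[0,1]$ and has $\|\chi\|_{L^2}=1$. Put $\Lambda=160\|\chi'\|_{L^2}^2$. The constants in $O(\cdot)$ below depend only on $\chi$. The number $\eps>0$ is fixed, and it is sufficiently small in terms of $\chi$ and $\lambda L$.

\textbf{Step 1.} \emph{Normalization and speeds.}
As $e_n$ is negligible, we may subtract the weak limit of $\varphi_n$ and assume that $\varphi_n\rightharpoonup0$. Next divide $\varphi_n$ on $I_k$ by $1+[\ip{e_n}{\varphi_n}]_k$, and multiply the whole sequence by a small constant. The result is still a weakly null test sequence. So we may assume that $\|\varphi_n\|\leq\eps^2/4$ and that, for $a_n=\ip{e_n}{\varphi_n}$, the numbers $[a_n]_k$ are bounded and do not tend to $0$.

For $n\in I_k$, put
\[
\theta_n=\Big(\sum_{j\in I_k}(\|e_j\|+\delta_j)^2\Big)^{1/4}>0,\qquad
\ell_n=\frac1\eps\Big(\|\Delta\varphi_n\|+\frac{\|e_n\|+\delta_n}{\theta_n}\Big).
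\]
Then $\theta_n\to0$, $\|e_n\|+\delta_n\le\theta_n^2$, and $[\ell_n^2]_k$ is bounded. Choose $N_0$, the first index of some block, such that $\theta_n\leq1$ and $\ell_n\leq\eps$ for $n\geq N_0$. For these $n$, put
\[
v_n=\sup_{m\geq N_0}(1+\eps)^{-|n-m|}\ell_m.
\]
Then
\begin{equation}\label{v}
0<v_n\leq\eps,\quad|\Delta v_n|\leq\eps v_n,\quad\|\Delta\varphi_n\|\leq\eps v_n,\quad\|e_n\|+\delta_n\leq\eps\theta_nv_n .
\end{equation}
Moreover $[v_n^2]_k\leq\sum_{j\in\mathbb Z}(1+\eps)^{-2|j|}([\ell_n^2]_k+|j|\eps^2)$, which is bounded in $k$. Hence the numbers
\[
\mu_n=2\delta_n+\Lambda v_n^2=O(\eps v_n)
\]
satisfy $\alpha_n\leq\mu_n\leq1/2$, and $[\mu_n]_k$ is bounded.

\textbf{Step 2.} \emph{Amplitudes.}
Let $\sigma_n\in(0,1]$ be a nonincreasing sequence, to be chosen shortly. Put $s_{N_0}=b_{N_0}=0$ and
\begin{align*}
s_{n+1}&=(1-\mu_n)s_n+a_n,\\
b_{n+1}&=(1-\mu_n)b_n+2\alpha_n\sigma_n+h_n,\\
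h_n&=2\alpha_ns_n\ip{u}{\varphi_n}+2\sigma_n\ip{e_n}{u}-2a_n^2 .
\end{align*}
By Lemma \ref{rec}, $\{s_n\}$ is bounded and does not tend to $0$. Write $b_n=b_n'+b_n''$, where the two parts start from $0$ and have the inputs $2\alpha_n\sigma_n$ and $h_n$ respectively.

The products of $1-\mu_n$ over two consecutive blocks are bounded below by some $c_0>0$. Keeping only the contribution of the block that precedes the block of $n$, we get $b_n'\geq2c_0\sigma_n$ for large $n$. By \eqref{abel},
\[
[h_n]_k\leq2[\alpha_n|s_n\ip{u}{\varphi_n}|]_k+2[e_n]_k+2[\|e_n\|^2]_k .
\]
The right side tends to $0$ and does not involve $\{\sigma_n\}$. So \eqref{recest} gives $|b_n''|\leq\omega_n$, where $\omega_n\to0$ does not depend on $\{\sigma_n\}$. Now choose $\sigma_{N_0}=1$ and
\[
\sigma_{n+1}=\max\Big\{(1-\alpha_n)\sigma_n,\ \min\big\{1,\sup_{m>n}(\omega_m+\theta_m^2)^{1/2}\big\}\Big\}.
\]
This sequence is positive and nonincreasing, and it tends to $0$ by (a). It satisfies $|\Delta\sigma_n|\leq\alpha_n$ and $\omega_n+\theta_n^2=o(\sigma_n)$. Thus $b_n\geq c_0\sigma_n$ for large $n$, while $b_n\to0$ by Lemma \ref{rec}. We can therefore fix $N\geq N_0$ such that $\sigma_n+\theta_n\leq\eps\sqrt{b_n}$ for $n\geq N$.

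For $n\geq N$, put
\[
\psi_n=s_n\varphi_n+\sigma_nu,\qquad R_n=s_n^2+b_n,\qquad r_n=(R_n-\|\psi_n\|^2)^{1/2}.
\]
Since $\|\psi_n\|\leq2\eps\sqrt{R_n}$, we have $\frac12\sqrt{R_n}\leq r_n\leq\sqrt{R_n}$. In particular $|s_n|\leq2r_n$, $b_n\leq4r_n^2$ and $\sigma_n+\theta_n\leq r_n$. By \eqref{v}, each of $\|e_n\|$, $\delta_n$, $|\Delta s_n|$ and $\|\Delta\psi_n\|$ is $O(\eps r_nv_n)$, and $\Delta b_n=O(\eps r_n^2v_n)$. It follows that $\Delta(r_n^2)=O(\eps r_n^2v_n)$, and so
\begin{equation}\label{small}
\|e_n\|+\delta_n+\|\Delta\psi_n\|+|\Delta r_n|=O(\eps r_nv_n).
\end{equation}
Since $\mu_n\leq1/2$, we also have $s_{n+1}^2\leq(1-\mu_n)s_n^2+2s_na_n+2a_n^2$. Adding the recursion for $b_n$ gives
\begin{equation}\label{energy}
R_{n+1}\leq(1-\mu_n)R_n+2\ip{\alpha_nu+e_n}{\psi_n}.
\end{equation}

\textbf{Step 3.} \emph{The trajectory.}
Put $t_N=0$ and $t_{n+1}=t_n+v_n$. Since $v_n\geq\alpha_n$, we have $t_n\to\infty$. The space $H$ contains infinitely many mutually orthogonal closed subspaces of infinite dimension. Hence there is a linear isometry $T:L^2(0,\infty)\to H$ such that, for each integer $j\geq0$, the space $T(L^2(j,j+1))$ is orthogonal to $u$ and to the finitely many vectors $e_m,\varphi_m$ with $m\ge N$ and $t_m\leq j+2$. Put $\Gamma(t)=T\chi(\cdot-t)$ for $t\geq0$. This curve has the following properties.
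\begin{itemize}
\item $\|\Gamma(t)\|=1$, $\|\Gamma'(t)\|=\|\chi'\|_{L^2}$, $\Gamma''(t)=O(1)$, and $\Gamma(t)\rightharpoonup0$ as $t\to\infty$.
\item $\Gamma(t)$ is orthogonal to $u$, $e_m$ and $\psi_m$ if $t_m\leq t+1$, and to $\Gamma(t')$ if $|t-t'|\geq1$.
\item $\operatorname{dist}(\Gamma(t),\mathbb R\Gamma(t'))\geq c_1\min\{|t-t'|,1\}$, with $c_1>0$ depending only on $\chi$.
\end{itemize}
For the last property, note that $1-\ip{\chi}{\chi(\cdot-\tau)}^2$ is continuous and positive for $\tau>0$, equals $1$ for $\tau\geq1$, and is asymptotic to $\tau^2\|\chi'\|_{L^2}^2$ as $\tau\to0$.

For $n\ge N$, define $x_n$, and then $g_n$, by
\begin{equation}\label{traj}
x_n=\psi_n+r_n\Gamma(t_n),\qquad x_{n+1}=\alpha_nu+\beta_n(x_n-g_n)+e_n .
\end{equation}
Then $x_n\rightharpoonup0$, but $\|x_n\|^2=R_n\geq s_n^2$ does not tend to $0$.

\textbf{Step 4.} \emph{Verification of \eqref{data}.}
We have $\beta_ng_n=-\Delta x_n-\delta_nx_n+\alpha_nu+e_n$. By \eqref{v}, \eqref{small} and Taylor's formula,
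\begin{equation}\label{g}
g_n=-r_nv_n\Gamma'(t_n)+O(\eps r_nv_n).
\end{equation}
In particular $\|g_n\|\leq2\|\chi'\|_{L^2}r_nv_n=O(\eps\|x_n\|)$. From $2\ip{x_{n+1}}{x_n}\leq R_{n+1}+R_n$ and \eqref{energy} we get
\[
2\beta_n\ip{g_n}{x_n}\geq(1-2\delta_n)R_n-R_{n+1}+2\ip{\alpha_nu+e_n}{\psi_n}\geq\Lambda v_n^2R_n .
\]
Hence $\ip{g_n}{x_n}\geq80\|\chi'\|_{L^2}^2r_n^2v_n^2>18\|g_n\|^2$.

Let $n<m$, $\tau=\min\{t_m-t_n,1\}$ and $d=\|r_n\Gamma(t_n)-r_m\Gamma(t_m)\|$. Then
\[
d\geq|r_n-r_m|,\qquad d\geq c_1\tau\max\{r_n,r_m\}.
\]
By \eqref{v} we have $v_n\leq\tau$, $v_m\leq2v_{m-1}\leq2\tau$ and $|v_n-v_m|\leq\eps\tau$. So \eqref{g} gives
\begin{align*}
\|g_n-g_m\|&=O\big(v_n|r_n-r_m|+r_m|v_n-v_m|+r_mv_m\tau+\eps r_nv_n+\eps r_mv_m\big)\\
&=O(\eps d).
\end{align*}
If $t_m-t_n\leq1$, then $\psi_n-\psi_m$ is orthogonal to $\Gamma(t_n)$ and $\Gamma(t_m)$, so $\|x_n-x_m\|\geq d$. Otherwise $d\geq\max\{r_n,r_m\}$ and $\|\psi_n-\psi_m\|=O(\eps d)$, so $\|x_n-x_m\|\geq d/2$.

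Thus \eqref{data} holds when $\eps$ is small. Let $A$ be the operator given by Lemma \ref{real}, and take $C=H$ and $f\equiv u$. This problem belongs to $\cA$ and has $q=0$. By \eqref{traj}, the sequence $\{x_n\}_{n\geq N}$ is generated by \eqref{alg}. It does not converge strongly to $0$, which contradicts reliability.

\medskip
(iii) If $VI(C,A)\neq\emptyset$, then $\{x_n\}$ converges by (i) and Lemma \ref{class}. For the converse we truncate the problem, as Rockafellar \cite{ro} did for the proximal point algorithm. If $\{x_n\}$ is bounded, so is $\{y_n\}$. Take $R>\sup_n\max\{\|x_n\|,\|y_n\|\}$, and put $C_R=\{x\in C:\|x\|\leq R\}$. Since $y_n\in C_R\subseteq C$, we have $y_n=P_{C_R}(x_n-\lambda Ax_n)$. So $\{x_n\}$ is also generated by \eqref{alg} for $(C_R,A,f)$, which belongs to $\cA$ by Lemma \ref{class}. By (i), $x_n\to q\in VI(C_R,A)$, and $\|q\|<R$. For $y\in C$ and small $t>0$ we have $q+t(y-q)\in C_R$. Hence $\ip{Aq}{y-q}\geq0$, that is, $q\in VI(C,A)$.
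\end{proof}

\begin{rem}\label{remark}
Either of the two conditions on $\gamma_n$ in \eqref{old} implies (b). Either of the two conditions on $e_n$ makes $\|e_n\|$ negligible and so implies (c). Thus Theorem \ref{main} extends \cite[Theorem 3.1]{gosa}, and part (iii) answers the open problem posed there.

Conditions (a)--(c) do not involve $\lambda$ or $L$. They are also unchanged when $H$ is enlarged, because orthogonal projections preserve test sequences. For finite dimensional $H$ they therefore characterize reliability for $\cA$ in $H\oplus\ell^2$.
\end{rem}

The operator built in part (ii) need not be monotone. For the following family of errors, condition (c) becomes explicit, and monotone problems already force it.

\begin{thm}\label{stat}
Assume {\rm(a)} and {\rm(b)}. Let $b$ be a unit vector, $U$ a unitary operator on $b^\perp$, and $v\in b^\perp$. Let $e_n=\eps_nU^nv$, where $\eps_n>0$ is nonincreasing and $\sup_k\eps_{n_k}/\eps_{n_{k+1}}<\infty$. Put $N_k=n_{k+1}-n_k$, and consider the $K$-functional
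\[
\cK(t)=\inf_{w\in b^\perp}\big\{\|v-(I-U)w\|+t\|w\|\big\}.
\]
Then the following are equivalent:
\begin{enumerate}
\item[(i)] the data are reliable for $\cA$;
\item[(ii)] the data are reliable for $\cM$;
\item[(iii)] $\eps_{n_k}N_k\,\cK(N_k^{-1/2})\to0$;
\item[(iv)] condition {\rm(c)} holds.
\end{enumerate}
\end{thm}

\begin{proof}
Theorem \ref{main}(i) and Lemma \ref{class} give (iv)$\Rightarrow$(i)$\Rightarrow$(ii). Put $D=I-U$.

(ii)$\Rightarrow$(iii). Applying $U^{-n}$ to \eqref{repr} gives
\[
\eps_nv=\Delta(U^{1-n}\xi_n)+\delta_nU^{1-n}\xi_n+DU^{-n}\zeta_n .
\]
The first two terms on the right are negligible, because $\xi_n\to0$. Put $E_k=\sum_{n\in I_k}\eps_n$ and $w_k=\sum_{n\in I_k}U^{-n}\zeta_n$. Then
\[
E_k\,\cK(N_k^{-1/2})\leq\|E_kv-Dw_k\|+N_k^{-1/2}\|w_k\|\leq o(1)+[\|\zeta_n\|^2]_k^{1/2}\to0 .
\]
Since $E_k\geq N_k\eps_{n_{k+1}}$, (iii) follows.

(iii)$\Rightarrow$(iv). Let $\{\varphi_n\}$ be a test sequence, and choose $M$ with $\|\varphi_n\|\leq M$ and $[\|\Delta\varphi_n\|^2]_k\leq M^2$ for all $n$ and $k$. For $w\in b^\perp$, summation by parts and the Cauchy--Schwarz inequality give
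\[
[\ip{U^nDw}{\varphi_n}]_k\leq\|w\|\big(2M+[\|\Delta\varphi_n\|]_k\big)\leq3MN_k^{1/2}\|w\|.
\]
Also $[\ip{U^n(v-Dw)}{\varphi_n}]_k\leq MN_k\|v-Dw\|$. Taking the infimum over $w$ and using \eqref{abel}, we get $[\ip{e_n}{\varphi_n}]_k\leq3M\eps_{n_k}N_k\cK(N_k^{-1/2})\to0$.
\end{proof}

For arbitrary errors and the class $\cM$, Theorem \ref{main}(i) gives sufficient conditions and Lemma \ref{mono} gives necessary ones. We have not closed the gap between them.

\begin{op}
Which error sequences, beyond those of Theorem \ref{stat}, give data that are reliable for $\cM$?
\end{op}

\section{Numerical examples}

We now apply the theorems to explicit parameters; no simulation is involved. Let $\alpha_n=n^{-a}$ with $0<a\leq1$, let $\beta_n=1-\alpha_n$, and let $s>0$. Then $n_{k+1}\asymp n_k$ and $N_k\asymp n_k^a$. For $\|e_n\|=n^{-s}$, the conditions \eqref{old} require $s>1$, and the single condition $\|e_n\|=o(\alpha_n)$ requires $s>a$.

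\begin{ex}\label{ex1}
Let $\dim H\geq2$ and $\|v\|=1$. For $e_n=n^{-s}v$ we have $U=I$ and $\cK(t)=1$. By Theorem \ref{stat}, the algorithm converges for all solvable monotone problems if and only if $s>a$.

For $e_n=(-1)^nn^{-s}v$ we have $U=-I$ and $\cK(t)=t/2$ for $t\leq1$. The exact range is now $s>a/2$. For instance, $\alpha_n=n^{-1/2}$ admits the errors $e_n=(-1)^nn^{-1/3}v$, although $\sum\|e_n\|^2=\infty$ and $\|e_n\|/\alpha_n\to\infty$.
\end{ex}

\begin{ex}\label{ex2}
Let $\{h_j\}_{j\in\mathbb Z}$ be orthonormal in $b^\perp$, and let $e_n=n^{-s}h_n$. Take $v=h_0$ and $Uh_j=h_{j+1}$, with $U$ the identity on the rest of $b^\perp$. For $0<t\leq1$, put $m=\lceil1/t\rceil$. The vector $w=\sum_{0\leq j<m}(1-j/m)h_j$ satisfies $\|v-Dw\|=m^{-1/2}$ and $\|w\|\leq m^{1/2}$. In the other direction, put $\varphi=\sum_{|j|<m}(1-|j|/m)h_j$. For every $w$,
\[
1=\ip{v-Dw}{\varphi}+\ip{w}{D^*\varphi}\leq\sqrt{2m}\,\big(\|v-Dw\|+t\|w\|\big).
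\]
Hence $\cK(t)\asymp\sqrt t$. By Theorem \ref{stat}, the algorithm converges for all solvable monotone problems if and only if
\[
s>\frac{3a}4 .
\]
For $a=1$ and $1/2<s\leq3/4$, both $\sum e_n$ and $\sum\|e_n\|^2$ converge, so the Kushner--Clark condition holds. Nevertheless, the algorithm fails to converge strongly to $q$ for some monotone problem.
\end{ex}

\begin{ex}\label{ex3}
Let $a=1$, let $\{h_k\}$ be orthonormal, and consider
\[
e_n=\frac{\sin\sqrt n}{n}\,h_1,\qquad\tilde e_n=\frac{\sin\sqrt n}{n}\,h_k\quad(n\in I_k).
\]
Comparison with integrals shows that $\sum n^{-1}\sin\sqrt n$ and $\sum n^{-1}\cos(2\sqrt n)$ converge. If $\varphi_n\rightharpoonup\varphi$, then $\ip{e_n}{\varphi}$ is negligible and $\ip{e_n}{\varphi_n-\varphi}=o(\alpha_n)$. So $\{e_n\}$ satisfies (c). On the other hand, $\varphi_n=(\sin\sqrt n)h_k$ for $n\in I_k$ defines a test sequence, and $\sum_{n\in I_k}\ip{\tilde e_n}{\varphi_n}\to1/2$.

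By Theorem \ref{main}, the first sequence gives data that are reliable for $\cA$, and the second does not. Yet on each block the two sequences differ only by an isometry of $H$. Hence (c) is not equivalent to any condition that involves only norms of errors, of their partial sums, or of decompositions of them within single blocks.
\end{ex}

\end{document}
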